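# Robust Matching and Matroid Intersection under a Multi-band Constraint of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Approximation Schemes for Any Number of Bands

**Abstract.** Multi-band uncertainty describes uncertain coefficients by a histogram, but the known exact reductions to nominal problems are exponential in the number of bands. We study approximation under a hard uncertain constraint, which may not be violated by any amount. We give randomized polynomial-time approximation schemes for maximum-profit matching and matroid intersection under one such constraint with non-negative coefficients and arbitrarily many bands. We assume *bounded width*: the coefficients split into a fixed number of classes, each ranked by deviation. This covers any fixed number of distribution shapes with arbitrary scales. The algorithm computes one polynomial list of solutions that works for every capacity and every set of admissible histograms. It also gives approximation schemes for the same problems under any monotone symmetric norm budget. Without the width assumption, even the knapsack case is as hard to approximate as Densest Subgraph with a size bound, up to a factor of two.

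## 1 Introduction

Bertsimas and Sim [3] showed that a binary program with a budget of cost deviations can be solved through a linear number of nominal problems. Building on the histogram model of Bienstock [4], Büsing and D'Andreagiovanni [6] divided the deviation range into $K$ bands and extended this result. Their algorithm solves up to $(n+1)^{K^2}$ nominal problems and treats uncertainty in the objective.

Their model, however, was designed for uncertain *constraints* and for detailed histograms. It is therefore natural to ask whether a combinatorial problem stays tractable under a hard multi-band constraint when $K$ is part of the input.

The difficulty is that deviations cannot simply be rounded. An arbitrarily small change of capacity can change the optimum drastically, and discarding a small fraction of the chosen items may free no capacity, since the adversary moves to the remaining ones. One can instead guess the exact deviations at logarithmically many ranks of an optimal solution, but this takes $n^{\Theta(\log n)}$ guesses. We show how to avoid them.

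**Outline of the results.** The *width* $w$ of a constraint is the least number of chains covering the deviation vectors of its coefficients. All coefficients are non-negative and $K$ is arbitrary. We:

1. give a deterministic method that finds fractional solutions respecting many unknown thresholds, without guessing those thresholds (Section 2);
2. obtain our main result, a randomized polynomial-time approximation scheme (PTAS) with exact feasibility for matroid intersection and general matching under one constraint of fixed width (Section 3);
3. show that if the band lengths are aligned, as they are for proportional deviations, then for *every* packing problem a fixed number of multi-band constraints reduces to as many nominal constraints, losing a factor $1-\varepsilon$ in profit (Section 4);
4. prove that unbounded width makes approximation hard, and that the polynomial lists behind item 2 do not exist for general packing problems (Section 5).

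**Related literature and comparison.** Matching and matroid intersection admit a PTAS under one linear budget [2] and a randomized PTAS under a fixed number of them [9]. Single-band constraints reduce to nominal ones [13], and the multi-band knapsack problem has been solved by dynamic programming for fixed $K$ [11].

The closest work is by Aleman Espinosa, Ibrahimpur and Swamy [1], who study packing under a monotone symmetric norm budget. For the knapsack case they give a PTAS, and a fully polynomial scheme for ordered norms. We know of no earlier scheme with exact feasibility for matchings or matroid intersection under a general budget of this kind. When the norm is the objective, small errors in it are allowed and geometric rounding applies [7, 10]. Chen et al. [10] find a nearly perfect matching whose norm is at most $8+\delta$ times that of the best perfect matching. The unit-profit case of our result gives the factor 1.

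Our lists are approximate Pareto sets that are exact in every order statistic of the deviations. The general constructions of [15] are exact in one criterion.

We use several known ideas: linear grouping [12], the guessing of rounded shares [8], geometric grouping of ranks [7], dependent rounding [9] and random bipartitions [16]. The potential in Section 2 is modeled on Blackwell's approachability argument [5]. The new step is to guess the increments of that potential and to let them determine the thresholds.

### 1.1 Model and Notation

Let $J=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal F\subseteq 2^J$ be a *packing family*, that is, a nonempty family closed under taking subsets. We identify sets with incidence vectors and write $x(U)=\sum_{j\in U}x_j$.

Element $j$ has a profit $p_j\ge0$, a base weight $a_j\in\mathbb Z_+$ and deviations
$$0=d_j^0\le d_j^1\le\dots\le d_j^K .$$
All data are rational, and $p_{\max}=\max_jp_j$. If negative deviations are present, we take $a_j$ to be the smallest value of the coefficient and measure deviations from it.

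A *scenario* is a map $\sigma:J\to\{0,\dots,K\}$, and its *histogram* is the vector $\theta$ with $\theta_k=|\sigma^{-1}(k)|$. Given a nonempty set $\Theta$ of admissible histograms, let
$$DEV(S)=\max\Big\{\sum_{j\in S}d_j^{\sigma(j)}:\ \text{the histogram of }\sigma\text{ is in }\Theta\Big\}.$$
For a capacity $b\ge0$, the robust problem is
$$\max\{p(S):\ S\in\mathcal F,\ \ a(S)+DEV(S)\le b\}.\tag{RP}$$
In the *multi-band* case, $\Theta$ is given by bounds $l_k\le\theta_k\le u_k$, and $DEV(S)$ is computed by a min-cost flow [6].

A *chain* is a set of elements whose vectors $(d_j^k)_k$ are pairwise comparable in the componentwise order. We fix a partition of $J$ into the least number $w$ of chains, which can be found by bipartite matching [18]. We number the elements so that deviations are non-decreasing along each chain. If every deviation vector is a non-negative multiple of one of $w$ given vectors, the width is at most $w$.

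A *tail* consists of all elements of one chain whose index is at least some number. It may be empty. For $x,y\in\mathbb R_+^n$ we write $x\preceq y$, and say that $y$ *dominates* $x$, if
$$a\cdot x\le a\cdot y\qquad\text{and}\qquad x(U)\le y(U)\ \text{ for every tail }U .$$

**Lemma 1.** *If $S'\preceq S$, then $a(S')+DEV(S')\le a(S)+DEV(S)$ for every $\Theta$.*

*Proof.* In each chain, map the $i$-th largest element of $S'$ to the $i$-th largest element of $S$. The tail inequalities show that the image exists and is at least as large. Extend this injection to a permutation $\pi$ of $J$. For any scenario $\sigma$, the scenario $\sigma\circ\pi^{-1}$ has the same histogram, and its deviation on $S$ is at least that of $\sigma$ on $S'$. ∎

We call $\mathcal L\subseteq\mathcal F$ an *$\varepsilon$-list* if for every $S\in\mathcal F$ there is $S'\in\mathcal L$ with
$$S'\preceq S\qquad\text{and}\qquad p(S')\ge(1-\varepsilon)\,p(S).$$
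By Lemma 1, the best feasible member of an $\varepsilon$-list is a $(1-\varepsilon)$-approximate solution of (RP). The definition involves only $\mathcal F$, $p$, $a$ and the chains. One list therefore serves every $K$, $\Theta$ and $b$.

We will often use the following count:
$$\big|\{g\in\mathbb Z_+^m:\ g_1+\dots+g_m\le sm\}\big|=\binom{(s+1)m}{m}\le(3s+3)^m.\tag{1}$$

## 2 Dominated Fractional Solutions

In this section $\mathcal F$ consists of the common independent sets of two matroids, given by independence oracles. We delete all loops. Let $P_1,P_2$ be the independence polytopes, so that $P=P_1\cap P_2$ is the convex hull of $\mathcal F$ [18]. Fix an integer $q\ge8$ and put $\eta=1/q$.

We first solve an auxiliary problem. We are given a vector $\bar p\ge0$ and sets $C_1,\dots,C_L\subseteq J$, on each of which $\bar p$ is constant and positive. We are also given positive integers $n_i$ with sum at most $n$, and numbers $A_i\ge0$. Put
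$$Y_i=\{y\ge0:\ \operatorname{supp}y\subseteq C_i,\ \ y(J)=n_i,\ \ a\cdot y\le A_i\}.$$
The value $\bar p\cdot y$ is constant on each $Y_i$. Let $Q$ be the sum of these $L$ constants, and let $\operatorname{top}(y)$ be the largest index in the support of $y$.

Suppose that some unknown vectors $y_i^*\in Y_i$ have their sum in $P$. We want nearly as good a solution that respects all the unknown thresholds $\operatorname{top}(y_i^*)$.

For $x\ge0$ and integers $\lambda,t\ge0$, define the *excess* and the *potential*
$$\operatorname{ex}(x,\lambda)=\sum_{m=1}^2\min\{\bar p\cdot(x-z):\ z\le x,\ z\in\lambda P_m\},\qquad \Phi_t(x)=\sum_{\lambda\ge t}\operatorname{ex}(x,\lambda).$$
The excess is non-increasing in $\lambda$. Since there are no loops, it vanishes for $\lambda\ge x(J)$.

**Lemma 2.** *For $x,u,v\ge0$ and $y\in P$:*

- (a) $\operatorname{ex}(x,\lambda)\le\operatorname{ex}(x+u,\lambda)\le\operatorname{ex}(x,\lambda)+2\,\bar p\cdot u$;
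- (b) $\operatorname{ex}(x+y,\lambda+1)\le\operatorname{ex}(x,\lambda)$;
- (c) $\operatorname{ex}(x+u,\lambda)-\operatorname{ex}(x,\lambda)\le\operatorname{ex}(x+v+u,\lambda)-\operatorname{ex}(x+v,\lambda)$.

*Proof.* We treat each matroid separately.

(a) If $z$ is feasible for $x+u$, then $\min(z,x)$ is feasible for $x$ and has no larger residual. If $z$ is feasible for $x$, it is also feasible for $x+u$.

(b) Replace $z$ by $z+y$.

(c) Let $r$ be the rank function. The set $\{z\in\lambda P_m:z\le x\}$ is a polymatroid with rank function
$$f_x(W)=\min_{U\subseteq W}\big(\lambda r(U)+x(W\setminus U)\big).$$
By the greedy algorithm, the maximum of $\bar p\cdot z$ over it is $\int_0^\infty f_x(\{j:\bar p_j>s\})\,ds$ [18]. It thus suffices to prove
$$f_{x+u+v}(W)+f_x(W)\le f_{x+u}(W)+f_{x+v}(W).$$
Let $U$ and $V$ attain the two minima on the right, and use $U\cup V$ and $U\cap V$ on the left. The rank terms do not increase, by submodularity. The terms in $x$ are equal on both sides, and the terms in $u$ and $v$ do not increase. ∎

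**Algorithm 1: Respecting unknown thresholds**

> **Input:** the auxiliary problem, $T=q^2$, and integers $g_{ti}\ge0$ for $t\le T$, $i\le L$.
>
> **Output:** vectors $y_i\in Y_i$ and a point $z\in P$ with $z\le\sum_iy_i$, or failure.
>
> **Step 1:** Set $x=0$.
>
> **Step 2:** For each round $t=1,\dots,T$, and within it for $i=1,\dots,L$, choose $y\in Y_i$ with the smallest possible $\operatorname{top}(y)$ subject to
> $$\Phi_t(x+y)-\Phi_t(x)\le g_{ti}\,Q/L .$$
> Fail if there is none. Otherwise replace $x$ by $x+y$.
>
> **Step 3:** Let $y_i$ be the average of the $T$ vectors chosen for $i$. Let $z^1,z^2$ attain the two minima in $\operatorname{ex}(x,T+q)$. Return the $y_i$ and $z=\min(z^1,z^2)/(T+q)$.

For each bound on $\operatorname{top}(y)$, minimizing $\Phi_t(x+y)$ over $Y_i$ is a linear program. It has one auxiliary vector for each matroid and each $\lambda\le Tn$. Matroid polytopes admit polynomial separation, so an optimal vertex can be found in polynomial time [14].

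The constraint matrices do not depend on $x$. Each step therefore multiplies the common denominator by one subdeterminant of polynomial encoding length. Thus Algorithm 1 runs in polynomial time.

**Theorem 1.** *Run Algorithm 1 for all $g$ with $\sum_ig_{ti}\le(2T+1)L$ for every $t$. There are $q^{O(q^2L)}$ such runs. For any $y_i^*\in Y_i$ with $y^*=\sum_iy_i^*\in P$, some run returns vectors with*
$$\operatorname{top}(y_i)\le\operatorname{top}(y_i^*)\ \text{ for all }i,\qquad \bar p\cdot z\ge(1-4\eta)Q .$$

*Proof.* The number of runs follows from (1). We define the successful run step by step. If $x$ is the current vector at step $(t,i)$, put
$$D_{ti}=\Phi_t(x+y_i^*)-\Phi_t(x)\ge0,\qquad g_{ti}=\lceil LD_{ti}/Q\rceil .$$
Then $y_i^*$ is an admissible choice. So the step succeeds, and the chosen vector has top at most $\operatorname{top}(y_i^*)$. The same holds for the average $y_i$.

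Let $x^t$ be the vector after round $t$, with $x^0=0$. Note that $\bar p\cdot x^t=tQ$. Throughout round $t$ we have $x\le x^t$, so Lemma 2(c) gives
$$D_{ti}\le\Phi_t(x^t+y_1^*+\dots+y_i^*)-\Phi_t(x^t+y_1^*+\dots+y_{i-1}^*).$$
Summing over $i$ and applying Lemma 2(b),
$$\sum_iD_{ti}\le\Phi_t(x^t+y^*)-\Phi_t(x^t)\le\Phi_{t-1}(x^t)-\Phi_t(x^t)=\operatorname{ex}(x^t,t-1).\tag{2}$$
The last value is at most $2TQ$. Hence $\sum_ig_{ti}\le(2T+1)L$, and this run is among those performed.

Rounding up the $g_{ti}$ costs at most $Q$ per round. By (2) and Lemma 2(a),
$$\begin{aligned}\Phi_t(x^t)&\le\Phi_t(x^{t-1})+\operatorname{ex}(x^t,t-1)+Q\\&=\Phi_{t-1}(x^{t-1})-\operatorname{ex}(x^{t-1},t-1)+\operatorname{ex}(x^t,t-1)+Q\\&\le\Phi_{t-1}(x^{t-1})+3Q .\end{aligned}$$
Thus $\Phi_T(x^T)\le3TQ$. Since the excess is non-increasing in $\lambda$, we get $\operatorname{ex}(x^T,T+q)\le3\eta TQ$. Finally, $x^T-\min(z^1,z^2)\le(x^T-z^1)+(x^T-z^2)$, so
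$$\bar p\cdot z\ge\frac{(1-3\eta)TQ}{T+q}\ge(1-4\eta)Q .\qquad∎$$

For fixed $q$, each threshold costs a constant number of guessed bits, whereas naming it would cost $\log n$ bits. We now show that $O(\log n)$ thresholds are enough.

**Proposition 1.** *For fixed $w$ and $q$, one can compute in polynomial time $n^{O(wq^4\log q)}$ points of $P$ with the following property. For every $S\in\mathcal F$, one of these points $z$ satisfies*
$$z\preceq(1+\eta)S,\qquad p\cdot z\ge(1-7\eta)\,p(S)-2wq^2p_{\max}.$$

*Proof.* We include $z=0$, so we may assume $p(S)>0$.

*Classes.* Round each profit down to the form $\bar p_j=p_{\max}(1+\eta)^{-s}$, with $s$ an integer and $0\le s\le\lceil\log_{1+\eta}n\rceil$. Elements of smaller profit get $\bar p_j=0$ and are ignored; their total profit is at most $p_{\max}$. A *class* consists of the remaining elements of one chain with one rounded profit. There are $N=O(wq\log n)$ classes. Writing $\pi_c$ for the rounded profit of class $c$, we have $\sum_c\pi_c\le w(q+1)p_{\max}$.

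*Groups.* Guess $V=p_{\max}\lceil p(S)/p_{\max}\rceil$, which has at most $n$ possible values. Put $u_c=\lceil V/(q^2N\pi_c)\rceil$, and let $m_c$ be the largest multiple of $u_c$ with $qm_c\le|S\cap c|$. Then $\sum_cm_c/u_c\le qN$, so by (1) we can guess all the $m_c$ in $q^{O(N)}$ ways.

Split the $qm_c$ smallest elements of $S\cap c$ into $q$ consecutive groups of size $m_c$. Keep all groups except the highest, and call the nonempty kept groups $S_1,\dots,S_L$. Then $L\le qN$.

Fewer than $qu_c$ elements of $S\cap c$ are ungrouped, and their rounded profit is at most $q\pi_c+\eta V/N$. The rounded profit $Q$ of the kept groups therefore satisfies
$$Q\ge(1-\eta)\Big(\frac{p(S)-p_{\max}}{1+\eta}-\eta V-wq(q+1)p_{\max}\Big)\ge(1-3\eta)p(S)-2wq^2p_{\max}.\tag{3}$$
If $L=0$, then $z=0$ suffices.

*Weights.* If $a(S)=0$, put all $A_i=0$. Otherwise let $\alpha=\max_{j\in S}a_j$ and guess $A=\alpha\lfloor a(S)/\alpha\rfloor\in[a(S)/2,a(S)]$, which has at most $n^2$ possible values. Let $A_i$ be $a(S_i)$ rounded up to a multiple of $\eta A/L$. By (1), the $A_i$ can be guessed in $q^{O(L)}$ ways, and $\sum_iA_i\le(1+\eta)a(S)$.

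*Conclusion.* Let $C_i$ be the class containing $S_i$, and put $n_i=|S_i|$. These data depend only on the guesses. Apply Theorem 1 with $y_i^*=S_i$. The profit bound follows from (3), and $a\cdot z\le\sum_iA_i\le(1+\eta)a(S)$.

Let $U$ be a tail. If $y_i(U)>0$, then $U$ contains $\operatorname{top}(y_i)\le\max S_i$. It therefore contains the whole group directly above $S_i$, which has $n_i\ge y_i(U)$ elements of $S$. These groups are disjoint for distinct $i$. Hence $z(U)\le\sum_iy_i(U)\le|S\cap U|$. ∎

## 3 Approximation Schemes for Matroid Intersection and Matching

We now turn fractional dominance into exact dominance. Call a random set $R$ with mean vector $x$ *$\kappa$-concentrated* if, for all $f\in[0,1]^n$, $\xi\in(0,1]$ and $\mu>0$,
$$\Pr[f(R)\ge(1+\xi)\mu]\le\frac{\kappa}{\xi^2\mu}\ \text{ when }\mu\ge f\cdot x,\qquad \Pr[f(R)\le(1-\xi)\mu]\le\frac{\kappa}{\xi^2\mu}\ \text{ when }\mu=f\cdot x .$$
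A *truncation* of $R$ is obtained by removing one tail of each chain and all elements whose base weight exceeds some bound. There are at most $(n+1)^{w+1}$ truncations.

**Lemma 3.** *Let $0<\eta\le1$ and $h=\lceil14w\kappa/\eta^3\rceil$. Let $R$ be $\kappa$-concentrated with mean $x\preceq(1+\eta)^{-2}S$. With probability at least $1/2$, some truncation $R'$ satisfies*
$$R'\preceq S,\qquad p(R')\ge(1-\eta)\,p\cdot x-(w+2)h\,p_{\max}.$$

*Proof.* From each chain remove the largest tail $U$ with $|S\cap U|<h$. Also remove all $j$ with $a_j>a(S)/h$. Each of these $w+1$ sets has $x$-mass at most $h$. Let $W$ be the set of remaining elements, and put $R'=R\cap W$.

*Tails.* Put $h_i=h(1+\eta)^i$ for $i\ge0$. In a given chain, let $U_i$ be the largest tail with $|S\cap U_i|\le h_{i+1}$. Then $x(U_i)\le h_i/(1+\eta)$, so
$$\Pr[\,|R\cap U_i|\ge h_i\,]\le\frac{\kappa(1+\eta)}{\eta^2h_i}.$$
The sum over all $i$ and all chains is at most $4w\kappa/(\eta^3h)$. Suppose none of these events occurs. A tail $U$ with $h_i\le|S\cap U|<h_{i+1}$ lies in $U_i$, so $|R'\cap U|\le|S\cap U|$. A tail with $|S\cap U|<h$ misses $R'$.

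*Weight.* If $a(S)=0$, then $a(R')=0$. Otherwise take $f=ha/a(S)$ on $W$ and $f=0$ elsewhere, with $\mu=h/(1+\eta)$. This gives $\Pr[a(R')>a(S)]\le2\kappa/(\eta^2h)$.

*Profit.* We may assume $p_{\max}>0$. Take $f=p/p_{\max}$ on $W$ and $f=0$ elsewhere, with $\mu=f\cdot x$. Then $\mu\,p_{\max}\ge p\cdot x-(w+1)h\,p_{\max}$. If $\mu<h$, the claimed bound is trivial. Otherwise it fails with probability at most $\kappa/(\eta^2h)$.

The total failure probability is at most $7w\kappa/(\eta^3h)\le1/2$. ∎

A standard enumeration removes the additive term.

**Lemma 4.** *Consider either the class of matroid intersections or the class of matchings. Suppose a randomized procedure outputs members of $\mathcal F$ that, for each fixed $S\in\mathcal F$, include with probability at least $\rho$ a set $S'\preceq S$ with*
$$p(S')\ge(1-\varepsilon)p(S)-\beta p_{\max},$$
*where $\beta\ge1$. Then $n^{O(\beta/\varepsilon)}/\rho$ runs yield a $2\varepsilon$-list with probability at least $1-2^{-n}$.*

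*Proof.* Put $g=\lceil\beta/\varepsilon\rceil$ and list all members of $\mathcal F$ of size at most $g$. For each $G\in\mathcal F$ of size $g$, contract $G$ in both matroids, or delete its vertices in the case of matchings. Then delete the elements whose profit exceeds $\min_{j\in G}p_j$. Run the procedure $\lceil2n/\rho\rceil$ times and add $G$ to every output.

Let $|S|>g$, and let $G$ consist of the $g$ most profitable elements of $S$. In the reduced instance, $S\setminus G$ is feasible and $\beta p_{\max}\le\varepsilon p(S)$. Moreover, $S'\preceq S\setminus G$ implies $S'\cup G\preceq S$. Thus the list fails for $S$ with probability at most $e^{-2n}$. A union bound over at most $2^n$ sets finishes the proof. ∎

We use the following theorem of Chekuri, Vondrák and Zenklusen [9]. *For fixed $\gamma\in(0,1/2)$ and a point $z$ of a matroid intersection polytope, one can sample in polynomial time a common independent set $R$ with mean $(1-\gamma)z$, for which both probabilities in the definition of concentration are at most $\exp(-\mu\gamma\xi^2/20)$.* Since $e^{-s}\le1/s$, this set is $(20/\gamma)$-concentrated.

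**Theorem 2.** *Fix $w$ and $\varepsilon\in(0,1)$. For the intersection of two matroids, a randomized polynomial-time algorithm computes $n^{O(w^2/\varepsilon^5)}$ members of $\mathcal F$ that form an $\varepsilon$-list with probability at least $1-2^{-n}$.*

*Proof.* Let $q=\lceil24/\varepsilon\rceil$ and $\eta=1/q$. For each point $z$ of Proposition 1, round $z/(1+\eta)^3$ with $\gamma=\eta$ and output all truncations.

For the point associated with $S$, the mean $x$ of the rounded set satisfies $x\preceq(1+\eta)^{-2}S$ and $p\cdot x\ge(1-4\eta)\,p\cdot z$. By Lemma 3 with $\kappa=20q$, with probability at least $1/2$ we output a set $S'\preceq S$ with
$$p(S')\ge(1-12\eta)\,p(S)-O(w^2q^4)\,p_{\max}.$$
Now apply Lemma 4. ∎

This covers bipartite matchings. For general graphs we use it repeatedly.

**Theorem 3.** *Fix $w$ and $\varepsilon\in(0,1)$. For the matchings of any graph with $n$ edges, a randomized polynomial-time algorithm computes a list of matchings that is an $\varepsilon$-list with probability at least $1-2^{-n}$.*

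*Proof.* Put $q=\lceil6/\varepsilon\rceil$, $\delta=2^{-3q}$ and $\eta=\delta/(4q)$. Start with the list $\{\emptyset\}$ and perform $q/\delta$ stages.

In a stage, do the following for each matching $M$ listed at its start. Color the two ends of every edge of $M$ differently, and color each uncovered vertex, using two colors and independent fair choices. Apply Theorem 2 with accuracy $\eta$ to the bipartite graph of bichromatic edges, and add the result to the list.

Fix a matching $S$, and suppose that a listed $M$ satisfies $M\preceq S$. If $p(M)\ge p(S)$, nothing more is needed, so assume otherwise.

*Claim.* With probability at least $1/4$, the next stage produces $M'\preceq S$ with
$$p(M')\ge(1-\delta)\,p(M)+\delta(1-2/q)\,p(S)-\beta p_{\max},\tag{4}$$
where $\beta$ depends only on $w$ and $q$.

Along each path or cycle of $M\triangle S$, divide the edges of $S$ into runs of $q$ and a shorter remainder. Delete a least profitable edge from each full run. This leaves $S^0\subseteq S$ with $p(S^0)\ge(1-1/q)p(S)$. Every component of $M\triangle S^0$ has fewer than $3q$ edges of $S^0$ and at most $6q$ edges in total.

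Each component is bipartite, and its coloring involves at most $3q$ of the fair choices. It is therefore properly colored with probability at least $\delta$, independently of the other components.

For the analysis only, select properly colored components independently, so that each component is selected with overall probability exactly $\delta$. Switch $M$ along the selected components, and then keep each edge independently with probability $(1+\eta)^{-2}$. The result $R$ is a matching of the bipartite graph, with mean
$$x=(1+\eta)^{-2}\big((1-\delta)M+\delta S^0\big)\preceq(1+\eta)^{-2}S .$$
For $f\in[0,1]^n$, the variable $f(R)$ is a sum of independent variables in $[0,6q]$. Its variance is at most $6q\,f\cdot x$, so $R$ is $6q$-concentrated by Chebyshev's inequality.

By Lemma 3, with probability at least $1/2$ the bipartite graph contains a matching $R'\preceq S$ with $p(R')\ge(1-\eta)\,p\cdot x-\beta p_{\max}$. Given this, with probability at least $1/2$ the computed list contains $M'\preceq R'$ with $p(M')\ge(1-\eta)p(R')$. Then $M'\preceq S$ and
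$$p(M')\ge(1-4\eta)\big((1-\delta)p(M)+\delta p(S^0)\big)-\beta p_{\max}.$$
The bracket is at most $p(S)$ and $4\eta=\delta/q$, which proves the claim.

Iterate (4) from $M=\emptyset$. With probability at least $4^{-q/\delta}$, the final list contains a matching dominated by $S$ with profit at least
$$(1-e^{-q})(1-2/q)\,p(S)-\frac\beta\delta\,p_{\max}\ \ge\ (1-3/q)\,p(S)-\frac\beta\delta\,p_{\max}.$$
The number of stages is constant, so the procedure is polynomial. Lemma 4 completes the proof. ∎

**Corollary 1.** *For matchings and for the intersection of two matroids, the following problems admit a randomized PTAS whose output is always feasible:*

1. *(RP) with a multi-band constraint of fixed width and any number of bands;*
2. *(RP) with fixed width and an arbitrary set $\Theta$, given an oracle that tests the constraint;*
3. *maximizing $p(S)$ subject to $a(S)+\|(d_j\mathbf 1_{j\in S})_j\|\le b$, for sizes $d_j\ge0$ and any monotone symmetric norm given by a value oracle.*

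*Proof.* Return the best feasible member of the list, which contains $\emptyset$. Items 1 and 2 follow from Lemma 1. For item 3, use one chain sorted by $d_j$. If $S'\preceq S$, the sorted size vector of $S'$ is componentwise at most that of $S$, so its norm is no larger. ∎

## 4 General Packing Problems with Aligned Bands

Under a stronger assumption on the bands, no assumption on the packing family is needed. Put $\Delta^k(j)=d_j^k-d_j^{k-1}$ and $\Delta^k(0)=0$. We call a constraint *aligned* if the elements can be numbered so that every $\Delta^k$ is non-decreasing. Proportional deviations $d_j^k=\lambda_kd_j$ are aligned.

**Theorem 4.** *Fix an integer $r\ge2$. For an aligned multi-band constraint, one can compute in deterministic polynomial time $n^{O(r^2\log r)}$ linear inequalities with non-negative coefficients such that:*

1. *a set satisfying any one of them satisfies the robust constraint;*
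2. *for every set $S$ satisfying the robust constraint and every $p\ge0$, some $S'\subseteq S$ with $p(S')\ge(1-1/r)p(S)$ satisfies one of them.*

*Proof.* A multi-band set has a histogram that maximizes all the sums $\Gamma_k=\theta_k+\dots+\theta_K$ simultaneously, namely the profile of [6]. Ignore bands with $\Gamma_k=0$. Let $s_1>s_2>\cdots$ be the elements of $S$, with $s_0=n$ and $s_i=0$ for $i>|S|$.

In any scenario, at most $\Gamma_k$ elements receive the increment $\Delta^k$. Giving the highest bands to $s_1,s_2,\dots$ in this order is best for all $k$ at once. Thus
$$DEV(S)=\sum_{k\ge1}\sum_{i=1}^{\Gamma_k}\Delta^k(s_i).$$
As in [3], the inner sum is the minimum over $t\in\{0,\dots,n\}$ of
$$F_k(S,t)=\Gamma_k\Delta^k(t)+\sum_{j\in S}\big(\Delta^k(j)-\Delta^k(t)\big)^+,$$
and the minimum is attained at $t=s_{\Gamma_k}$. Every vector of positions $(t_k)$ therefore gives an inequality $a(S)+\sum_kF_k(S,t_k)\le b$ with property 1. It remains to select few such vectors.

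*Blocks.* Scan $s_1,s_2,\dots$ and mark an element whenever the profit since the previous mark exceeds $p(S)/r$. Add marks at ranks $0$ and $|S|+1$. The elements strictly between consecutive marks form at most $r$ blocks, each of profit at most $p(S)/r$. Guess the marked elements and their ranks, in $n^{O(r)}$ ways. If $\Gamma_k$ is a marked rank or exceeds $|S|$, we know its optimal position and use it.

Every other band belongs to the block $B$ containing $s_{\Gamma_k}$. Let the marks around $B$ have ranks $R<R'$, and put
$$I=\{s_{R'},\dots,s_R\},\qquad\gamma_k=\Gamma_k-R,\qquad\tilde\Delta^k=\Delta^k-\Delta^k(s_{R'}).$$
For $t\in I$ we have
$$F_k(S,t)=F_k(S\setminus B,s_{R'})+f_k(t),\qquad f_k(t)=\gamma_k\tilde\Delta^k(t)+\sum_{j\in B}\big(\tilde\Delta^k(j)-\tilde\Delta^k(t)\big)^+.\tag{5}$$
The minimum of $f_k$ on $I$ is the sum of the $\gamma_k$ largest values of $\tilde\Delta^k$ on $B$. Let $V_B$ be the total of these minima over the bands of $B$.

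*Claim.* With $n^{O(r\log r)}$ further guesses we can find positions in $I$ with $\sum_kf_k(t_k)\le(1+1/r)V_B$.

Put $\eta=1/(4r)$. Partition the bands of $B$ into $L=O(r\log n)$ groups, within each of which the $\gamma_k$ differ by a factor of at most $1+\eta$. For group $l$, let $\bar\gamma_l$ be its largest $\gamma_k$, and let $D_l$ be the sum of its functions $\tilde\Delta^k$. These functions are non-decreasing, so a common position $t$ costs the group at most
$$\bar f_l(t)=\bar\gamma_lD_l(t)+\sum_{j\in B}\big(D_l(j)-D_l(t)\big)^+ .$$
Let $t_l^*$ be the $\bar\gamma_l$-th largest element of $B$. Then $\bar f_l(t_l^*)$ is the sum of the $\bar\gamma_l$ largest values of $D_l$ on $B$, and so $\sum_l\bar f_l(t_l^*)\le(1+\eta)V_B$.

Let $W=\sum_l\bar\gamma_lD_l(t_l^*)\le(1+\eta)V_B$. Guess $\hat W\in[W/2,W]$ as an integer multiple of the largest summand, in at most $nL^2$ ways. Then guess each summand rounded up to a multiple of $\eta\hat W/L$, in $r^{O(L)}$ ways by (1). If $W=0$, all these guesses are zero.

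For group $l$, take the largest $t\in I$ at which $\bar\gamma_lD_l(t)$ does not exceed its guess. Then $t\ge t_l^*$, so the second term of $\bar f_l$ does not increase. The total is at most $(1+\eta)^2V_B$, which proves the claim.

*Paying for the error.* Guess a block $B^*$ with the largest $V_B$, and put $S'=S\setminus B^*$. For the bands of $B^*$, use the position of its lower mark. By (5), this saves $V_{B^*}$ compared with $DEV(S)$. For the other blocks use the claim. Since $F_k$ is monotone in its first argument, these blocks lose at most $(r-1)V_{B^*}/r$ in total. Hence
$$a(S')+\sum_kF_k(S',t_k)\le a(S)+DEV(S)\le b .$$
The enumeration does not depend on $S$ or $p$, and has $n^{O(r^2\log r)}$ outcomes. ∎

**Corollary 2.** *Fix $m$ and $\varepsilon>0$. Suppose profit maximization over a packing family under $m$ non-negative linear constraints has a polynomial $\alpha$-approximation algorithm. Then the problem with $m$ aligned multi-band constraints has a polynomial $(1-\varepsilon)\alpha$-approximation algorithm with exact feasibility. Each constraint may have its own numbering and any number of bands.*

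*Proof.* Take $r\ge\max\{2,m/\varepsilon\}$ and try every choice of one inequality per constraint, omitting those with a negative right-hand side. Applying property 2 successively to an optimal set loses at most a fraction $m/r$ of its profit. Later deletions preserve the inequalities already satisfied. ∎

## 5 The Role of the Assumptions

We first show that Corollary 1 needs an assumption on the deviations. Densest $s$-Subgraph asks for at most $s$ vertices of a graph that span as many edges as possible. Under the Exponential Time Hypothesis (ETH), it has no deterministic polynomial constant-factor approximation [17].

**Proposition 2.** *Consider multi-band (RP) with unrestricted width, $\mathcal F=2^J$, $a=0$ and unit profits. A polynomial $\alpha$-approximation for it gives a polynomial $\alpha/2$-approximation for Densest $s$-Subgraph. Under ETH, no deterministic polynomial algorithm therefore achieves a constant $\alpha>0$.*

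*Proof.* Take a graph on $\{1,\dots,K\}$ with at least one edge, and let $2\le s\le K$. Create $K$ elements for each edge. For $k\ge1$, put $d_j^k=2k+1$ if $k$ is an end of the edge of $j$, and $d_j^k=2k$ otherwise. Allow at most one element in each band $k\ge1$, and put $b=K(K+1)+s$.

Let $\nu(S)$ be the size of a largest matching of elements of $S$ to ends of their edges. Then $DEV(S)\le K(K+1)+\nu(S)$, with equality if $|S|\ge K$. All copies of the edges spanned by $s$ vertices thus form a feasible set. So the optimum of (RP) is at least $K$ times that of the graph problem.

Conversely, let $S$ be feasible with $|S|\ge K$. By König's theorem, we can find a set of at most $s$ vertices containing both ends of all but at most $s$ elements of $S$. If this set spans $E$ edges, then $|S|\le K(E+1)$. The better of this set and a single edge spans at least $|S|/(2K)$ edges. If $|S|<K$, a single edge already does. ∎

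Next we show that polynomial lists depend on the structure of $\mathcal F$, and not only on the tractability of the nominal problem.

**Proposition 3.** *There are packing families with polynomial-time linear optimization, with $w=1$ and $a=0$, for which every $\frac1{10}$-list has $n^{\Omega(\log n)}$ members.*

*Proof.* Let $M=10^L$. For each scale $l=1,\dots,L$ and option $u=1,\dots,M$, create two blocks $B^+_{lu}$ and $B^-_{lu}$. Each has $10^l$ elements of profit $10^{-l}$. A set is feasible if it uses at most one option at each scale, so linear optimization is immediate. Order the scales with scale 1 highest, and order scale $l$ by
$$B^+_{lM}>\dots>B^+_{l1}>B^-_{l1}>\dots>B^-_{lM}.$$

For $u\in\{1,\dots,M\}^L$, let $S_u$ contain both blocks of option $u_l$ at every scale. Its profit is $2L$, and it has fewer than $0.3\cdot10^l$ elements above scale $l$.

Let $S'\preceq S_u$ be feasible, with options $u'$ and profit at least $1.8L$. At no fewer than half of the scales, $S'$ has at least $1.6\cdot10^l$ elements. Consider such a scale.

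- If $u'_l>u_l$, the tail reaching down through $B^+_{lu'_l}$ contains at least $0.6\cdot10^l$ elements of $S'$ and fewer than $0.3\cdot10^l$ of $S_u$.
- If $u'_l<u_l$, the tail reaching down through $B^-_{lu'_l}$ contains at least $1.6\cdot10^l$ elements of $S'$ and fewer than $1.3\cdot10^l$ of $S_u$.

Both cases contradict dominance, so $u'$ and $u$ agree in at least $L/2$ places. One set $S'$ therefore serves at most $2^LM^{L/2}$ of the $M^L$ sets $S_u$. The list has at least $10^{L^2/2}/2^L$ members, while $n\le3\cdot10^{2L}$. ∎

*Remark 1.* The exponent of the list size must grow with $1/\varepsilon$, even for $\mathcal F=2^J$. Take one chain, unit profits and $a_j=n-j$. A set of size $s<1/\varepsilon$ can be served only by itself, so every $\varepsilon$-list has at least $\binom ns$ members.

## 6 Conclusions and Future Work

For matching and matroid intersection under one hard constraint of bounded width, neither the number of bands nor the form of the histogram set prevents approximation to any fixed accuracy. For aligned multi-band constraints, the approximability of any packing problem with a fixed number of nominal constraints carries over to its robust counterpart.

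The exponents of our algorithms are large, and we have not tried to optimize them. It remains open whether Theorems 2 and 3 can be derandomized, and whether lists of size $n^{O(1/\varepsilon)}$ exist for fixed width, which would match Remark 1.
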